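# How Probabilistic Must PAGE Be? Tight Randomness Bounds for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAGE method of Li, Bao, Zhang and Richtárik uses an optimal number of gradients. We determine how far its other resource, randomness, can be reduced. Let $K=L\Delta_0/\epsilon^2$.

For finite sums under average smoothness, we prove that a speedup by a factor $P$ over gradient descent takes $\Theta(K\log P)$ bits to describe the sequence of sampled indices. This holds for every $P$ from a constant up to the speedup of PAGE. If smoothness holds in the $q$-th moment, the answer is $\Theta(K(1+\frac{\log P}{q}))$, uniformly over $q\in[2,\infty]$. Average and individual smoothness have the same gradient complexity, but this result separates them: with a suitable $\Theta(K)$ bits, the first needs $\Omega(nK)$ gradients and the second only $O(n+\sqrt nK)$.

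For online problems, where $n\to\infty$, we prove a lower bound for *all* algorithms, including those that choose indices from the gradients they have seen. Any gradient complexity independent of $n$ requires $\Omega(K\log n)$ random bits, and PAGE keeps its optimal rate with $O(K\log n)$ bits.

## 1. Introduction

Variance-reduced methods owe their speed to random sampling. Defazio et al. (2014) reported that such methods can fail when one data order is reused, and deterministic methods are provably slower (Woodworth & Srebro, 2016; Emmenegger et al., 2022). These facts do not say how much randomness is needed. A short seed might last for a whole run, or every iteration might need new random bits.

### 1.1 The problem

We study
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex. We use the two regimes of Li et al. (2021). In the *finite-sum* regime, the cost may depend on $n$. In the *online* regime, $n$ is very large, the gradients have variance at most $\sigma^2$, and the cost should not depend on $n$.

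The goal is an *$\epsilon$-approximate solution*, that is, a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. With smoothness constant $L$ and initial gap $\Delta_0$, we write
$$K:=L\Delta_0/\epsilon^2 .$$

### 1.2 Gradient complexity and randomness

Gradient descent (GD) uses $O(nK)$ component gradients and no randomness. SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021), which build on SARAH (Nguyen et al., 2017), use $O(n+\sqrt nK)$. This is optimal under average smoothness (Fang et al., 2018; Zhou & Gu, 2019; Li et al., 2021). Peng et al. (2026) recently showed that it is optimal even when every $f_i$ is $L$-smooth. Online, PAGE uses $O(b+\sqrt bK)$ gradients with $b=\min\{\lceil2\sigma^2/\epsilon^2\rceil,n\}$, which for large $n$ matches the lower bound of Arjevani et al. (2023).

The work closest to ours is that of Emmenegger et al. (2022), who proved that deterministic algorithms need $\Omega(nK)$ gradients. Enumerating seeds turns this into only a logarithmic lower bound on the seed length. PAGE, in contrast, draws about $\sqrt nK$ independent indices. Related randomness questions have been studied for adaptive estimation (Hoza & Klivans, 2018), robust streaming (Stoeckl, 2023) and adaptive data analysis (Cohen et al., 2026). In those settings, an adversary reacts to answers that cannot be withdrawn. In (1), the function is fixed in advance, and the algorithm may go back and redo earlier steps.

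## 2. Our Contributions

We give matching upper and lower bounds on randomness in both regimes. Table 1 compares them with earlier results.

**Table 1.** Randomness and gradient complexity. Here $q=2$ is average smoothness and $q=\infty$ is individual smoothness.

| Problem | Smoothness | Algorithm or lower bound | Bits | Gradient complexity |
|---|---|---|---|---|
| Finite-sum | $q=2$ | GD | $0$ | $O(nK)$ |
| Finite-sum | $q=\infty$ | Lower bound (Emmenegger et al., 2022) | $0$ | $\Omega(nK)$ |
| Finite-sum | $q=2$ | PAGE (Li et al., 2021) | $O(\sqrt nK\log n)$ | $O(n+\sqrt nK)$ |
| Finite-sum | $q=\infty$ | Lower bound (Peng et al., 2026) | unlimited | $\Omega(n+\sqrt nK)$ |
| Finite-sum | any $q$ | **Theorem 1** | $O(K(1+\frac{\log P}q))$ | $O(nK/P)$ |
| Finite-sum | any $q$ | **Lower bound, Theorem 2** | $\le cK(1+\frac{\log P}q)$ † | $\Omega(nK/P)$ |
| Online | $q=2$ | PAGE (Li et al., 2021) | $O((b+\sqrt bK)\log n)$ | $O(b+\sqrt bK)$ |
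| Online | $q=2$ | **Theorem 3** | $O(K\log n)$ | $O(b+\sqrt bK)$ |
| Online | any $q<\infty$ | **Lower bound, Theorem 4** | $\le cK\log n$ | unbounded as $n\to\infty$ |

† Bits describing the index sequence (Definition 2).

- For finite sums, we determine the trade-off between gradients and sampling bits up to absolute constants. Under the assumption used for PAGE, its rate needs $\Theta(\log n)$ bits for each of $\Theta(K)$ iterations when $K\ge\sqrt n$ (Corollary 1).
- Under individual smoothness, the trade-off is a threshold. Below $cK$ bits, no method beats GD by more than a constant factor, while $CK$ bits give the full PAGE rate. With the same $CK$ bits, average smoothness still forces the GD rate (Corollary 2).
- For online problems, our lower bound places no restriction on how indices are chosen. An algorithm cannot replace its random bits with information extracted from exact gradients (Theorem 4).

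### 2.1 A PAGE estimator that reuses its minibatch

Let $b=2^r\le\sqrt n$. Split $[n]$ into $b^2$ groups $G_u$, indexed by $u\in\mathbb F_b^2$ and each of size at most $2n/b^2$. Put $F_u=\frac{b^2}n\sum_{i\in G_u}f_i$. A *line* is a set $A=\{(k,\alpha+k\alpha'):k\in\mathbb F_b\}$, and we write $F_A=\frac1b\sum_{u\in A}F_u$.

A uniform line costs $2r$ bits. Up to $b$ pairwise independent lines cost $4r$ bits in total: take their parameters to be $\lambda+\kappa\lambda'$, with uniform $\lambda,\lambda'\in\mathbb F_b^2$ and distinct $\kappa\in\mathbb F_b$. This is two-point sampling (Chor & Goldreich, 1989).

> **Algorithm 1.** Input: $x^0$, stepsize $\eta$, field size $b$, reuse length $m\le b$, horizon $T$.
>
> For $j=0,\dots,\lceil T/m\rceil-1$, with $t=jm$:
> 1. If $\lfloor b/m\rfloor$ divides $j$, set $g^t=\nabla f(x^t)$. Otherwise, draw pairwise independent lines $A_1,\dots,A_m$ and set $g^t=g^{t-m}+\frac1m\sum_l(\nabla F_{A_l}(x^t)-\nabla F_{A_l}(x^{t-m}))$.
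> 2. Draw one new line $A$.
> 3. For $k=0,\dots,m-1$, set $g^{t+k}=g^t+\nabla F_A(x^{t+k})-\nabla F_A(x^t)$ and $x^{t+k+1}=x^{t+k}-\eta g^{t+k}$.
>
> Output a uniform element of $\{x^0,\dots,x^{T-1}\}$.

For $m=1$, this is the PAGE recursion with a periodic refresh. The two layers of reference points are as in SNVRG (Zhou et al., 2018).

### 2.2 The hard instances

Both instances start from a randomly rotated zero-chain with coordinates $z_1,\dots,z_T$, where $T=\Theta(K)$, following Carmon et al. (2020).

For finite sums, we attach small *tag* coordinates to each $z_t$, one family for each of the $2^R$ possible index sequences. An algorithm that follows a sequence cannot move $z_t$ without moving a tag of that sequence in proportion. The proportion starts at about $2^{-R/2}$. Each window of $n/P$ queries halves it, and each link of the chain multiplies it by $\beta$. Only a $1/P$ fraction of the components must amplify any given tag, which allows $\beta=2P^{1/(2q)}$. A stationary point needs a large $z_T$ and small tags, so either $R$ or the number of windows is large. The device of omitting a term from the components queried in a window comes from Woodworth & Srebro (2016) and Emmenegger et al. (2022).

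Online, the tags record which indices carried the algorithm along the chain. Iterates that record their samples also appear in generalization lower bounds (Amir et al., 2021). A few components read the record and block the next link. A run learns only a bounded number of bits about these components, so we can fix the rotation first and choose them afterwards.

## 3. Notation and Assumptions

Norms are Euclidean, logarithms are in base 2, and $c,C$ denote positive absolute constants that may change between occurrences. For vectors $v_1,\dots,v_n$, write $\|v_i\|_{L^q}=(\frac1n\sum_i\|v_i\|^q)^{1/q}$, with the maximum for $q=\infty$. We take $x^0=0$ and assume $f(0)-\inf f\le\Delta_0$.

**Assumption 1 (Bounded variance).** For all $x$, $\|\nabla f_i(x)-\nabla f(x)\|_{L^2}\le\sigma$.

**Assumption 2 (Smoothness in the $q$-th moment).** For a given $q\in[2,\infty]$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_{L^q}\le L\|x-y\|.$$

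An algorithm repeatedly chooses $(i,x)$ and receives $(f_i(x),\nabla f_i(x))$. Its choices and its output are arbitrary measurable functions of the history and of its internal randomness. It *solves* a class if it returns an $\epsilon$-approximate solution on every instance, in every dimension. Its gradient complexity $\#\mathrm{grad}$ is the worst-case expected number of queries.

**Definition 1 (Seed length).** An algorithm has seed length $R$ if, in each dimension, its internal randomness takes at most $2^R$ values.

**Definition 2 (Sampling budget).** An algorithm has sampling budget $R$ if, in each dimension, there is a set $\mathcal S$ of at most $2^R$ index sequences such that the following holds. On every instance, with probability at least $1/2$, the sequence of queried indices is a prefix of a member of $\mathcal S$.

Definition 2 does not restrict the query points or the randomness used to choose them. If the indices are computed from $R_1$ random bits and $R_2$ bits of feedback, such as restart decisions, the budget is $R_1+R_2$. If they are oblivious to $f$ (as in Arjevani & Shamir, 2016) and have Shannon entropy $H$, the budget is at most $2H$, by Markov's inequality.

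## 4. Main Results

For each regime, we state the upper bound and then the matching lower bound.

### 4.1 Randomness for nonconvex finite-sum problems

**Theorem 1 (Finite-sum upper bound).** *Suppose that Assumption 2 holds and $2\le P\le\min\{\sqrt n,K\}$. Run Algorithm 1 with*
$$r=\lfloor\log P\rfloor,\qquad m=1+\Big\lfloor\frac r{4+2r/q}\Big\rfloor,\qquad\eta=\frac1{10L},\qquad T=2^{\lceil\log(20K)\rceil}.$$
*It finds an $\epsilon$-approximate solution with $\#\mathrm{grad}=O(nK/P)$. Its seed length and its sampling budget are $O\big(K(1+\frac{\log P}q)\big)$.*

**Theorem 2 (Finite-sum lower bound).** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $q\in[2,\infty]$ and $4\le P\le n$. If an algorithm with sampling budget*
$$R\le cK\Big(1+\frac{\log P}q\Big)$$
*solves (1) under Assumption 2, then $\#\mathrm{grad}\ge c\,nK/P$.*

**Corollary 1 (Randomness needed for the PAGE rate).** *Fix a sufficiently large constant $C'$, and let $n$ and $K$ be sufficiently large. The least sampling budget that permits $\#\mathrm{grad}\le C'(n+\sqrt nK)$ is*
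$$\Theta\Big(K\Big(1+\frac{\log\min\{n,K\}}q\Big)\Big).$$

**Corollary 2 (Threshold and separation).** *There are constants $c<C$ such that the following hold for all sufficiently large $n$ and $K$.*

1. *With budget $cK$, individual smoothness requires $\Omega(nK)$ gradients.*
2. *With budget $CK$, individual smoothness permits $O(n+\sqrt nK)$ gradients.*
3. *With budget $CK$, average smoothness requires $\Omega(nK)$ gradients.*

### 4.2 Randomness for nonconvex online problems

The upper bound needs only a change in how PAGE draws its minibatches.

**Theorem 3 (Online upper bound).** *Suppose that Assumptions 1 and 2 hold and $n,K\ge2$. Let $b=\min\{\lceil2\sigma^2/\epsilon^2\rceil,n\}$. PAGE with pairwise independent indices in each minibatch finds an $\epsilon$-approximate solution with $\#\mathrm{grad}=O(b+\sqrt bK)$ and seed length $O(K\log n)$.*

**Theorem 4 (Online lower bound for all algorithms).** *There are absolute constants $c,K_0>0$ with the following property. Fix $K\ge K_0$, $\sigma>0$, $q<\infty$ and $Q_0\ge1$. There is a number $C^*=C^*(K,\sigma/\epsilon,q,Q_0)$ such that, for every $n$, every algorithm that solves (1) under Assumptions 1 and 2 with $\#\mathrm{grad}\le Q_0$ has seed length*
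$$R\ge cK\log n-C^*.$$

**Remark.** One uniform index carries $\log n$ bits. For fixed $L,\Delta_0,\sigma$, PAGE draws $\Theta(\epsilon^{-3})$ indices. The two theorems say that the randomness of $\Theta(\epsilon^{-2})$ independent indices is necessary and sufficient, however large the fixed gradient budget $Q_0$ is. Our $C^*$ is at least exponential in $K$, so Theorem 4 is a statement about the limit $n\to\infty$.

## 5. Conclusion

Under the assumptions of Li et al. (2021), the randomness of PAGE can be reduced to that of a constant number of indices per iteration. No further reduction is possible for online problems as $n\to\infty$. The same holds for finite sums with $K\ge\sqrt n$, when randomness is measured by the sampling budget.

Two questions remain open. First, an algorithm with a short seed can have a large sampling budget if its indices depend heavily on observed gradients. Theorem 4 covers such algorithms for very large $n$, but Theorem 2 does not cover them for moderate $n$. Second, our instances have at least exponential dimension, and we do not know whether polynomial dimension suffices.

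## A. Proofs for Nonconvex Finite-Sum Problems

We begin with a descent inequality and two lemmas used in both lower bounds. The latter two adapt the soft projection and random rotation of Carmon et al. (2020).

**Lemma 1** (Li et al., 2021, Lemma 2). *If $f$ is $L$-smooth and $\eta>0$, then for all $x,g$,*
$$f(x-\eta g)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2-\tfrac\eta2(1-\eta L)\|g\|^2+\tfrac\eta2\|g-\nabla f(x)\|^2.$$

Fix nondecreasing $C^\infty$ functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[\frac34,\infty)$;
- $0\le\Phi\le6$, $\Phi'=1$ on $[-2,2]$, and $\Phi'=0$ outside $[-3,3]$.

Let $C_0\ge1$ be a sufficiently large absolute constant. Put $\varrho=(4C_0+1)\sqrt T$ and $\mathcal B=\{x\in\mathbb R^D:\|x\|<3\varrho\}$. We call $C^1$ functions $h_1,\dots,h_n$ on $\mathbb R^D$, with average $h$, a *chain of length $T$* if for all $x,x'\in\mathcal B$:

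- **(H1)** $\|\nabla h_i(x)-\nabla h_i(x')\|_{L^q}\le C_0\|x-x'\|$ and $\|\nabla h_i(0)\|_{L^q}\le C_0$;
- **(H2)** $h(0)\le0$, $h(x)\ge-6T$, and $\langle x,\nabla h(x)\rangle\ge-C_0\sqrt T\|x\|$.

A point $x$ is *unfinished* if $\|\nabla h(x)+x/4\|\ge1/8$.

Fix a smooth concave nondecreasing function $\kappa:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and is constant on $[3,\infty)$. For $X\in\mathbb R^d$, let $\rho(X)=\varrho\,\kappa(\|X\|/\varrho)X/\|X\|$. Then
$$\|\rho(X)\|\le\min\{\|X\|,2\varrho\},\qquad\|D\rho\|\le1,\qquad\|D^2\rho\|\le C/\varrho,$$
and $D\rho(X)X=\vartheta\rho(X)$ for some $\vartheta\in[0,1]$. For an isometry $U:\mathbb R^D\to\mathbb R^d$, define
$$f_i^U(X)=h_i(U^\top\rho(X))+\tfrac18\|X\|^2.$$

**Lemma 2.** *For a chain of length $T$, the instance $f^U$ satisfies Assumption 2 with an absolute constant $C_1$, and its initial gap is at most $6T$. If $U^\top\rho(X)$ is unfinished, then $\|\nabla f^U(X)\|\ge1/8$.*

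*Proof.* By (H1), $\|\nabla h_i\|_{L^q}\le C_0(1+2\varrho)$ on the range of $U^\top\rho$. The chain rule then gives the smoothness constant $C_0+(C/\varrho)C_0(1+2\varrho)+\frac14$. The bound on the gap follows from (H2).

If $\|X\|\ge\varrho$, then $\langle X,\nabla f^U(X)\rangle\ge\frac14\|X\|^2-C_0\sqrt T\|X\|\ge\frac14\|X\|$. If $\|X\|<\varrho$, then $U^\top\nabla f^U(X)=\nabla h(x)+x/4$ with $x=U^\top\rho(X)$. ∎

**Rescaling.** Set
$$T=\lfloor K/(6\cdot128^2C_1)\rfloor,\qquad\lambda=128C_1\epsilon/L.\tag{2}$$
The functions $\frac{L\lambda^2}{C_1}f_i^U(X/\lambda)$ have smoothness $L$ and gap at most $\Delta_0$. Their gradients are those of $f_i^U$ multiplied by $128\epsilon$. An algorithm that solves the class therefore achieves $\mathbb E\|\nabla f^U(\hat X)\|\le1/128$. By Lemma 2, we reach a contradiction if $U^\top\rho(\hat X)$ is unfinished with probability at least $1/8$. We take $K_0$ large enough that $T\ge10$.

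For a subspace $V$ and a fixed $\tau>0$, let $\mathcal N(V)=\{x\in\mathcal B:\operatorname{dist}(x,V)<\tau\}$.

**Lemma 3.** *Fix indices $i_1,\dots,i_Q$ and subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_Q$ such that $\nabla h_{i_k}(x)\in V_k$ for all $x\in\mathcal N(V_k)$. Run a deterministic algorithm on $f^U$, with $U$ uniformly random and $d>D$. With probability at least*
$$1-\frac{4(Q+1)\varrho^2D}{\tau^2(d-D)},$$
*the following holds for all $0\le k\le Q$. If the first $k$ queried indices are $i_1,\dots,i_k$, then the next point $X$ queried or output satisfies $U^\top\rho(X)\in\mathcal N(V_k)$.*

*Proof.* Let $\Pi_k$ be the orthogonal projection onto $V_k$. The set $\mathcal N(V_k)$ is open, convex and preserved by $\Pi_k$. Hence $h_{i_k}=h_{i_k}\circ\Pi_k$ on it.

Consider an auxiliary run in which the $k$-th query is answered using the function $h_{i_k}(\Pi_kU^\top\rho(X))+\frac18\|X\|^2$. The point $X$ chosen after $k$ answers depends only on $U\Pi_k$. Given $U\Pi_k$, the image under $U$ of a unit vector in $V_k^\perp$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Therefore
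$$\mathbb E\operatorname{dist}(U^\top\rho(X),V_k)^2\le4\varrho^2D/(d-D).$$
By Markov's inequality and a union bound, all these distances are below $\tau$ with the stated probability. On that event, induction shows that the true run equals the auxiliary run for as long as it follows $i_1,i_2,\dots$. ∎

### A.1 Proof of Theorem 1

Put $\ell=2L$, so that $\eta\ell=1/5$. By Jensen's inequality, the $b^2$ functions $F_u$ satisfy Assumption 2 with constant $\ell$. Their average is $f$.

A line contains a $1/b$ fraction of the groups, so every $F_A$ is $\ell b^{1/q}$-smooth. A uniform line contains one uniform point from each column $\{k\}\times\mathbb F_b$, and these points are pairwise independent. Thus $\mathbb E\nabla F_A=\nabla f$, and for fixed $x,y$,
$$\mathbb E\|(\nabla F_A-\nabla f)(x)-(\nabla F_A-\nabla f)(y)\|^2\le\ell^2\|x-y\|^2/b.\tag{3}$$
Averaging $m$ pairwise independent lines divides this bound by $m$.

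For block $j$, with $t=jm$, write $e_j=g^t-\nabla f(x^t)$ and $S_j=\sum_{k<m}\|g^{t+k}\|^2$. The next lemma controls the error caused by reusing $A$.

**Lemma 4.** $\sum_{k<m}\mathbb E\|g^{t+k}-\nabla f(x^{t+k})-e_j\|^2\le\frac14\mathbb ES_j$.

*Proof.* Condition on everything before $A$ is drawn, and write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$. Define a trajectory that does not depend on $A$:
$$\bar x^0=x^t,\qquad\bar g^k=e_j+\nabla f(\bar x^k),\qquad\bar x^{k+1}=\bar x^k-\eta\bar g^k.$$
Let $\bar S=\sum_{k<m}\|\bar g^k\|^2$. We have
$$g^{t+k}-\bar g^k=\big[\nabla F_A(x^{t+k})-\nabla F_A(\bar x^k)\big]+\big[(\nabla F_A-\nabla f)(\bar x^k)-(\nabla F_A-\nabla f)(x^t)\big].$$
By (3), the second bracket has $|\cdot|$ at most $\zeta:=\frac15\sqrt{(m-1)\bar S/b}$. Hence
$$|g^{t+k}-\bar g^k|\le\omega_k:=\ell b^{1/q}|x^{t+k}-\bar x^k|+\zeta.$$
Here $\omega_0=\zeta$ and $\omega_{k+1}\le(1+\eta\ell b^{1/q})\omega_k\le2b^{1/q}\omega_k$. The choice of $m$ gives $2(m-1)(2+r/q)\le r$, so
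$$\sum_{k=1}^{m-1}\omega_k^2\le(m-1)^2(2b^{1/q})^{2(m-1)}\frac{\bar S}{25b}\le(4b^{1/q})^{2(m-1)}\frac{\bar S}{25b}\le\frac{\bar S}{25}.$$
Since $g^t=\bar g^0$, the triangle inequality gives $\sqrt{\bar S}\le\sqrt{\mathbb ES_j}+\frac15\sqrt{\bar S}$. That is, $\bar S\le\frac{25}{16}\mathbb ES_j$.

The error in the lemma equals $(g^{t+k}-\bar g^k)+(\nabla f(\bar x^k)-\nabla f(x^{t+k}))$. It vanishes for $k=0$ and has $|\cdot|\le2\omega_k$ otherwise. The sum is therefore at most $\frac4{25}\bar S\le\frac14\mathbb ES_j$. ∎

We now finish the proof of the theorem. At a refresh, $e_j=0$. Otherwise, unbiasedness and (3) give
$$\mathbb E\|e_j\|^2\le\mathbb E\|e_{j-1}\|^2+\frac{\ell^2}{mb}\mathbb E\|x^t-x^{t-m}\|^2\le\mathbb E\|e_{j-1}\|^2+\frac{\mathbb ES_{j-1}}{25b}.$$
Refreshes are at most $b/m$ blocks apart, so $m\sum_j\mathbb E\|e_j\|^2\le\frac1{25}\sum_j\mathbb ES_j$. Together with Lemma 4, this yields
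$$\sum_t\mathbb E\|g^t-\nabla f(x^t)\|^2\le2\big(\tfrac14+\tfrac1{25}\big)\sum_t\mathbb E\|g^t\|^2\le(1-\eta L)\sum_t\mathbb E\|g^t\|^2,$$
where the sums run over all iterations. Summing Lemma 1 gives $\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le20L\Delta_0$. Hence $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

Let $J=\lceil T/m\rceil$. Since $m\le b\le K$, we have $Jm\le41K$. A line involves at most $2n/b$ components, so $\#\mathrm{grad}=O(n+Jmn/b)=O(nK/P)$. The algorithm uses at most $6rJ+\log T$ fair bits, and these bits determine its indices. Since $r/m\le4+2r/q$, this number is $O(K(1+r/q))$. ∎

### A.2 Proof of Theorem 2

Take $T$ from (2), and put
$$W=\lceil T/4\rceil,\qquad Q=W\lfloor n/P\rfloor,\qquad M=\lfloor2^R\rfloor,\qquad\beta=2P^{1/(2q)}.$$
We show that $R\le\frac T2(1+\frac{\log P}q)$ implies $\#\mathrm{grad}>Q/4$. This proves the theorem, because $Q\ge Tn/(8P)$.

**Tags.** List the members of $\mathcal S$ as $s=1,\dots,M$, with repetitions if needed. Truncate or pad each to length $Q$, and cut it into $W$ equal windows. A *tag* is a pair $j=(s,w)\in[M]\times[W]$. Let $I_j$ be the set of indices in window $w$ of sequence $s$, so that $|I_j|\le n/P$.

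The variable is $x=(x_1,\dots,x_T)$, where $x_t=(z_t,y_t)\in\mathbb R\times\mathbb R^{MW}$. Define the weights
$$c_{t,(s,w)}=\tfrac18M^{-1/2}\,2^{-w}\beta^{t-1}.$$
Then $\|c_1\|^2\le1/80$. The assumption on $R$ gives
$$\log c_{T,(s,W)}\ge-3-\tfrac R2-W+(T-1)\big(1+\tfrac{\log P}{2q}\big)\ge\tfrac T2-5\ge0.\tag{4}$$

**Linear maps.** Let $D_i$ be the coordinate projection onto the tags $j$ with $i\in I_j$. For a fixed vector $v$, we have $\|D_iv\|\le\|v\|$ and $\mathbb E_i\|D_iv\|^2\le\|v\|^2/P$. Hence
$$\beta^2\|D_iv\|_{L^q}\le\beta^2P^{-1/q}\|v\|=4\|v\|.\tag{5}$$
Define $(A_ia)_{s,w}=\beta2^{w'-w}a_{s,w'}$, where $w'$ is the last window with $w'\le w$ and $i\in I_{s,w'}$. The entry is $0$ if there is no such window. The matrix $A_i$ is nonnegative and has at most one nonzero entry in each row. Thus $A_i^\top A_i$ is diagonal, and entrywise
$$A_i^\top A_i\le2\beta^2D_i,\qquad A_i^\top\le\beta D_iG,\tag{6}$$
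where $(Gv)_{s,w}=\sum_{w'\ge w}2^{w-w'}v_{s,w'}$ and $\|G\|\le2$.

Finally, let $(By)_{s,w}=y_{s,w}-\frac12y_{s,w-1}$, with $y_{s,0}=0$. Then $\frac12\|y\|\le\|By\|\le\frac32\|y\|$.

**The chain.** Fix $C^\infty$ functions with compactly supported derivatives:

- $\chi:\mathbb R\to[0,1]$, with $\chi=0$ on $(-\infty,\frac18]$ and $\chi=1$ on $[\frac14,\infty)$;
- $\phi:\mathbb R\to[-5,5]$, with $\phi(u)=u$ on $[-4,4]$;
- $\Theta:\mathbb R\to[0,1]$, with $\Theta=1$ on $(-\infty,\frac1{80}]$ and $\Theta=0$ on $[\frac1{40},\infty)$.

For $\Gamma\in\{\Psi,\Phi\}$ and $a\in\mathbb R^{MW}$, set
$$\Gamma_t(x_t;a)=\Theta(\|a\|^2)\,\Gamma(u),\qquad u=z_t+\sum_ja_j^2\,\phi(y_{t,j}/c_{t,j}).$$
Whenever $\Theta(\|a\|^2)\ne0$, we have $|u-z_t|\le1/8$.

Let $a_{t,j}=c_{t,j}\chi(y_{t,j}/c_{t,j})$. Then $\|a_t\|\le8\|y_t\|$. Entrywise, $0\le a_t\le c_t$ and $0\le A_ia_{t-1}\le c_t$.

For a large absolute constant $\Lambda$, put $\gamma=1/(\Lambda\sqrt{MW})$ and define
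$$\pi_i(y)=\tfrac12\sum_{j:\,i\notin I_j}\big(|(By)_j|-\gamma\big)_+^2,$$
$$h_i(x)=-\Phi_1(x_1;c_1)-\sum_{t=2}^T\Psi_{t-1}(x_{t-1};a_{t-1})\,\Phi_t(x_t;A_ia_{t-1})+\Lambda\sum_{t=1}^T\pi_i(y_t).$$
We call the subtracted terms *links* and the remaining terms *penalties*. Each link lies in $[0,6]$ and is nondecreasing in every $z_t$.

**Lemma 5.** *These functions form a chain of length $T$. The gradient of each link has $L^q$ norm at most an absolute constant that does not depend on $\Lambda$.*

*Proof.* Fix a link with $t\ge2$. Use unprimed letters for level $t-1$ and primed letters for level $t$. First regard
$$H=\Psi_{t-1}(x;a)\,\Phi_t(x';a')$$
as a function of independent variables $(x,x',a,a')$, evaluated where $0\le a\le c$ and $0\le a'\le c'$. It vanishes near any point with $\|a\|\ge1$ or $\|a'\|\ge1$, so assume that both norms are below $1$.

The derivatives of $u$ in $y_j$ and in $a_j$ are $O(a_j)$. Its Hessian is block diagonal, with $2\times2$ blocks whose entries are $a_j^2\phi''/c_j^2$, $2a_j\phi'/c_j$ and $2\phi$. These entries are bounded, and the same holds at the primed level. Consequently $\|\nabla H\|,\|\nabla^2H\|\le C$ and $|\partial_{a_j}H|\le Ca_j$. Moreover,
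$$\partial_{a'_j}H=a'_j\big(\kappa_1+\kappa_2\phi(y'_j/c'_j)\big),\tag{7}$$
where $\kappa_1,\kappa_2$ are bounded scalar functions with bounded gradients. The same derivative bounds cover the first link.

Now substitute $a=a_{t-1}$ and $a'=A_ia$, and let $J=\operatorname{diag}(\chi'(y_j/c_j))$. The gradient of the link is
$$\nabla_{(x,x')}H+J\big(\nabla_aH+A_i^\top\nabla_{a'}H\big),\tag{8}$$
where the second term lies in the $y$ block. By (6) and (7), entrywise,
$$|\nabla_aH+A_i^\top\nabla_{a'}H|\le C(a+\beta^2D_ia).\tag{9}$$
With (5), this proves the gradient bound.

Next, differentiate (8) in a direction $\xi$, and denote derivatives by dots. Put $\omega=\|\xi\|+\beta\|D_i\xi_y\|$. We have $\|\dot a\|\le C\|\xi\|$ and $\|\dot a'\|\le C\beta\|D_i\xi_y\|$. There are three contributions.

1. The derivatives of $\nabla_{(x,x')}H$ and $\nabla_aH$ have norm at most $C\omega$.
2. We have $|\dot J_{jj}|\le C|\xi_{y,j}|/c_j$. By (9) and $a\le c$, the term containing $\dot J$ has norm at most $C(\|\xi\|+\beta^2\|D_i\xi_y\|)$.
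3. By (7), the derivative of $\nabla_{a'}H$ is bounded entrywise by $C(|\dot a'|+\omega a'+|\xi_{y'}|)$. By (6), its image under $A_i^\top$ has norm at most
$$C\big(\beta^2\|D_i\xi_y\|+\beta\omega\|a'\|+\beta\|D_iG|\xi_{y'}|\|\big).$$

Since $\|a'\|\le\min\{1,2\beta\|D_ia\|\}$, the total is at most
$$C(\|\xi\|+\beta^2\|D_i\zeta\|),\qquad\zeta:=|\xi_y|+\|\xi\|a+G|\xi_{y'}|.$$
The vector $\zeta$ does not depend on $i$, and $\|\zeta\|\le4\|\xi\|$. If $\|a\|\ge1$, take $\zeta=0$.

Each level belongs to at most two links. Stack the vectors $\zeta$ over all links, and apply (5) with $D_i$ acting on each block. This bounds the Hessian-vector product of the sum of the links by $C\|\xi\|$ in $L^q$. Integrating along segments gives the smoothness bound in (H1), since the penalties are $O(\Lambda)$-smooth. At $x=0$, only the first link has a nonzero gradient, which completes (H1).

Condition (H2) follows from the gradient bound for the links, together with $\pi_i\ge0$, $\pi_i(0)=0$ and $\langle y,\nabla\pi_i(y)\rangle\ge0$. ∎

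**Lemma 6.** *If $\|\nabla h(x)+x/4\|<1/8$, then $\|y_t\|\le10^{-3}$ and $z_t\ge1$ for all $t$.*

*Proof.* Each penalty term appears in at least $3/4$ of the components. Therefore
$$\mathbb E_i\langle y,\nabla\pi_i(y)\rangle\ge\tfrac34\|By\|\big(\|By\|-1/\Lambda\big).$$
Take the inner product of $y_t$ with the $y_t$ block of $\nabla h(x)+x/4$. By Lemma 5,
$$\Lambda\,\mathbb E_i\langle y_t,\nabla\pi_i(y_t)\rangle\le C\|y_t\|\le2C\|By_t\|.$$
Thus $\|y_t\|=O(1/\Lambda)$. We fix $\Lambda$ so that $\|y_t\|\le10^{-3}$.

It follows that $\|a_t\|^2\le64\cdot10^{-6}$. By (6) and $\beta^2\le2P$, we have $\mathbb E_i\|A_ia_t\|^2\le4\|a_t\|^2\le1/160$. So $\Theta(\|A_ia_t\|^2)=1$ for at least half of the indices $i$.

Suppose that $t$ is the first level with $z_t<1$. If $z_t\le-1$, monotonicity of the links gives $\partial_{z_t}h+z_t/4\le-1/4$. Otherwise $|z_t|<1$. In link $t$, the factor $\Psi_{t-1}$, if present, equals $1$. The factor $\Phi_t$ has $z_t$-derivative $1$ for at least half of the indices. Hence $\partial_{z_t}h+z_t/4\le-\frac12+\frac14$. Both cases contradict the hypothesis. ∎

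Define the following subspaces, which increase with $w$:
$$V_{s,w}=\{x:\ y_{t,(s,w')}=c_{t,(s,w')}z_t\ \text{ for all }t\text{ and all }w'\ge w\}.$$
Call the tags $(s,w')$ with $w'\ge w$ the *tail*. Choose $\tau>0$ so small that, for all $s,w$, every $x\in\mathcal N(V_{s,w})$ satisfies
$$|y_{t,j}-c_{t,j}z_t|<\min\{c_{t,j}/8,\ \gamma/2\}\quad\text{for all }t\text{ and all tail tags }j.\tag{10}$$
This choice does not depend on the contents of $\mathcal S$.

**Lemma 7.** *If $i\in I_{s,w}$ and $x\in\mathcal N(V_{s,w})$, then $\nabla h_i(x)\in V_{s,w}$.*

*Proof.* We must show that the operator $\partial_{y_{t,j}}-c_{t,j}\partial_{z_t}$ annihilates $h_i$ at $x$, for every $t$ and every tail tag $j$.

Consider the penalties first. The term $(s,w)$ is absent from $\pi_i$. For $w'>w$, (10) gives $|(By_t)_{s,w'}|<\gamma$, so the term $(s,w')$ vanishes near $x$. No other term involves a tail coordinate.

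Next consider a factor $\Gamma_t(x_t;a)$ in which $a$ is held fixed and $a_j=c_{t,j}$. Applying the operator gives
$$\Theta(\|a\|^2)\,\Gamma'(u)\,c_{t,j}\big(\phi'(y_{t,j}/c_{t,j})-1\big).$$
If $\Theta\Gamma'\ne0$, then $|z_t|\le3+\frac18$. By (10), $|y_{t,j}/c_{t,j}|<4$, so $\phi'=1$. The expression is therefore always zero. This handles the first link.

Finally, consider link $t\ge2$. If its nonnegative factor $\Psi_{t-1}$ vanishes at $x$, then the gradient of that factor vanishes too, and so does the gradient of the link. Otherwise $z_{t-1}>3/8$. By (10), $y_{t-1,j}/c_{t-1,j}>1/4$ on the tail, so $a_{t-1,j}=c_{t-1,j}$ near $x$ for every tail tag.

Hence $a_{t-1}$ and $A_ia_{t-1}$ are locally independent of the tail coordinates and of the $z$ coordinates. Since $i\in I_{s,w}$, each tail entry of $A_ia_{t-1}$ is computed from a tail entry of $a_{t-1}$, and therefore equals $c_{t,j}$. The previous paragraph now applies to both factors. ∎

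**Completing the proof.** By (4), (10) and Lemma 6, every point of $\mathcal N(V_{s,W})$ is unfinished. Indeed, at such a point, $z_T\ge1$ forces $y_{T,(s,W)}\ge7/8$.

The numbers $M,Q,D,\varrho,\tau$ do not depend on $\mathcal S$. So we first choose $d$ to make the failure probability in Lemma 3 at most $1/(8M)$. We then take the set $\mathcal S$ for that dimension.

Suppose that $\#\mathrm{grad}\le Q/4$. On every instance, with probability at least $\frac12-\frac14$, the algorithm follows a member of $\mathcal S$ and stops within $Q$ queries.

For each value of the internal randomness and each $s$, apply Lemma 3 with $V_k=V_{s,w}$, where $w$ is the window containing position $k$. Lemma 7 verifies its hypothesis. A union bound over $s$ shows that $U^\top\rho(\hat X)$ is unfinished with probability at least $\frac14-\frac18$, over $U$ and the internal randomness. The same bound holds for some fixed $U$, which is the required contradiction. ∎

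### A.3 Proofs of Corollaries 1 and 2

Let $P^*=\min\{\sqrt n,K\}$, so that $nK/P^*=\max\{n,\sqrt nK\}$. Theorem 1 with $P=P^*$ gives the upper bound in Corollary 1 and part 2 of Corollary 2. Theorem 2 with $P=cP^*/(4C')$ gives the lower bound in Corollary 1.

For part 1 of Corollary 2, take $P=4$ in Theorem 2. For part 3, take $q=2$ and a constant $P\ge4$ with $c(1+\frac12\log P)\ge C$. ∎

## B. Proofs for Nonconvex Online Problems

### B.1 Proof of Theorem 3

Theorem 3 of Li et al. (2021) concerns PAGE with refresh probability $p$, refresh batch size $b$ and correction batch size $b'$. Put $\nu=1+\sqrt{(1-p)/(pb')}$. The theorem states that, with stepsize $1/(L\nu)$, PAGE finds an $\epsilon$-approximate solution in $4K\nu+1/p$ iterations.

Its proof uses a fresh minibatch only through the mean and variance of a minibatch average (their Lemma 4 and their bound on the initial error). It therefore holds when the indices within each minibatch are uniform and pairwise independent. It also does not use the convention $b'<b$.

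Let $m=\min\{K,\sqrt b\}$, $p=1/m$ and $b'=\lceil b/m\rceil$. Then $pb'\ge1$, so there are $O(K)$ iterations and
$$\#\mathrm{grad}=O(b+Kb/m)=O(b+\sqrt bK).$$

Uniformity and pairwise independence impose at most $b^2n^2$ linear constraints on the law of a minibatch. By Carathéodory's theorem, some law satisfying them has at most $b^2n^2+1\le n^4+1$ atoms (Koller & Megiddo, 1994). When $n$ is a power of two, two-point sampling over $\mathbb F_n$ gives an explicit such law. Counting the minibatches, the coins and the output index gives seed length $O(K\log n)$. ∎

### B.2 Proof of Theorem 4

Take $T$ from (2) and $Q=\lceil4Q_0\rceil$. We prove that $R\ge T\log n-C^*$. The construction uses a large number $P$ and numbers
$$\tfrac1{24\varrho}\ge\delta_1\ge\dots\ge\delta_T>0,\qquad\theta_t=\delta_t/(16Q^T).$$
They are chosen in Lemma 8, and none of them depends on $n$.

**Words and blockings.** A *word* is an element of $[n]^t$ with $0\le t\le T$. We write $vi$ for the word $v$ followed by $i$. A *blocking* assigns to each word $v$ of length less than $T$ a set $B_v\subseteq[n]$ with $|B_v|\le n/P$. A word $(v_1,\dots,v_t)$ is *open* if $v_l\notin B_{(v_1,\dots,v_{l-1})}$ for every $l$.

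A word *occurs* in $s=(i_1,\dots,i_k)$ if it equals $(i_{k_1},\dots,i_{k_t})$ for some $k_1\le\dots\le k_t$. For $k\le Q$, at most $Q^T$ words of each length occur in $s$. Let $\mathcal D(s)$ be the set of open words that occur in $s$.

**The chain.** Level $t$ has variables $x_t=(z_t,y_t)\in\mathbb R\times\mathbb R^{[n]^t}$. Define
$$\hat z_t=z_t+\delta_t\max_{\lambda\ge0,\ \sum_v\lambda_v\le1}\Big\{\sum_v\lambda_v(y_{t,v}-\theta_t)-\frac{\delta_t}{16}\|\lambda\|^2\Big\}.$$
The maximizer $\lambda^*$ is the Euclidean projection of $8(y_t-\theta_t\mathbf 1)/\delta_t$ onto the feasible set. This gives three facts.

- The gradient $\nabla\hat z_t=(1,\delta_t\lambda^*)$ is bounded and $8$-Lipschitz.
- On $\mathcal B$, we have $z_t\le\hat z_t\le z_t+\frac18$.
- If $y_{t,v}\le\theta_t$, then $\lambda_v^*=0$. If $\sum_v(y_{t,v}-\theta_t)_+\ge\delta_t/8$, then $\sum_v\lambda^*_v=1$.

Add a symbol $\bot$ with the constant value $y_{t,\bot}=3\theta_t$. For $u,v\in[n]^t\cup\{\bot\}$, put
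$$\tilde p_{t,v}=\prod_u\Psi\Big(1+\frac{y_{t,v}-y_{t,u}}{2\theta_t}\Big),\qquad p_{t,v}=\frac{\tilde p_{t,v}}{\sum_u\tilde p_{t,u}}.$$
A factor equals $1$ if $y_{t,v}\ge y_{t,u}$, and equals $0$ if $y_{t,v}\le y_{t,u}-\theta_t$. The denominator is therefore at least $1$. A coordinate with $y_{t,v}\le2\theta_t$ has $p_{t,v}=0$ and does not affect the other weights.

For level $0$, set $p_{0,\emptyset}=1$, $p_{0,\bot}=0$ and $\hat z_0=1$. Define
$$h_i(x)=-\sum_{t=1}^T\Psi(\hat z_{t-1})\Big[p_{t-1,\bot}\Phi(z_t)+\sum_{v\in[n]^{t-1}:\ i\notin B_v}p_{t-1,v}\,\Phi(z_t+\delta_ty_{t,vi})\Big].$$

**Lemma 8.** *The numbers $\delta_t$ and $P$ can be chosen independently of $n$ so that the following hold for every blocking.*

1. *The $h_i$ form a chain of length $T$.*
2. *The rescaled instance satisfies Assumption 1.*
3. *Every $x\in\mathcal B$ with $z_T<1$ is unfinished.*

*Proof.* Write $h_i=h^0+e_i$, where
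$$h^0=-\sum_t\Psi(\hat z_{t-1})\Phi(z_t),\qquad e_i=-\sum_t\Psi(\hat z_{t-1})(E_{t,i}-E'_{t,i}),$$
and, with $v$ ranging over $[n]^{t-1}$,
$$E_{t,i}=\sum_vp_{t-1,v}\big(\Phi(z_t+\delta_ty_{t,vi})-\Phi(z_t)\big),\qquad E'_{t,i}=\sum_{v:\,i\in B_v}p_{t-1,v}\Phi(z_t+\delta_ty_{t,vi}).$$
The function $h^0$ is $C$-smooth, and $\|\nabla h^0\|\le C\sqrt T$.

Fix $x\in\mathcal B$. For $t\ge2$, only words with $y_{t-1,v}>\theta_{t-1}$ matter near $x$, and there are at most $(3\varrho/\theta_{t-1})^2$ of them. For $t=1$, there is only the empty word. Hence there is a number $M_{t-1}$, depending only on $\varrho$ and (for $t\ge2$) on $\theta_{t-1}$, with these properties:

- the value, gradient and Hessian of $E_{t,i}$ at $x$ have norm at most $M_{t-1}\delta_t$;
- those of $E'_{t,i}$ have norm at most $M_{t-1}$;
- $E'_{t,i}$ vanishes near $x$ for all but an $M_{t-1}/P$ fraction of the indices $i$.

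Given $\alpha>0$, choose $\delta_1,\delta_2,\dots$ in order so that $M_{t-1}\delta_t\le\alpha/T$. Then choose $P$ so that $M_{t-1}(M_{t-1}/P)^{1/q}\le\alpha/T$ for every $t$. The product rule and integration along segments give, on $\mathcal B$,
$$\|\nabla e_i(x)\|_{L^q}\le C\alpha,\qquad\|\nabla e_i(x)-\nabla e_i(x')\|_{L^q}\le C\alpha\|x-x'\|.$$
We also have $-6T\le h_i\le0$ and $\|\nabla h_i(0)\|\le2$. For $\alpha\le1$, this proves (H1) and (H2).

Only $e_i$ depends on $i$, and $\|D\rho\|\le1$. The rescaled variance is therefore at most $(128\epsilon C\alpha)^2$, which is at most $\sigma^2$ for small $\alpha$.

Finally, let $t$ be the first level with $z_t<1$. Then $\Psi(\hat z_{t-1})=1$, and every term of $h^0$ is nonincreasing in $z_t$. Considering the cases $z_t\le-1$ and $|z_t|<1$ gives $\partial_{z_t}h^0+z_t/4\le-1/4$. So $x$ is unfinished once $C\alpha\le1/8$. ∎

For a word $v$ of length $t\ge1$, let $w_v$ be the vector with $z_t=1$, $y_{t,v}=\delta_t$, and all other entries zero. Put
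$$V(s)=\operatorname{span}\{w_v:\ v\in\mathcal D(s),\ v\ne\emptyset\},\qquad\tau=\theta_T.$$

**Lemma 9.** *Let $s=(i_1,\dots,i_k)$ with $k\le Q$, and let $i=i_k$. On $\mathcal N(V(s))$, we have $\nabla h_i\in V(s)$. On this set, $h_i$ depends on the blocking only through the bits $\mathbf 1[i\in B_v]$ with $v\in\mathcal D(s)$.*

*Proof.* Write $\mathcal D=\mathcal D(s)$ and $V=V(s)$. If $v\in\mathcal D$ has length less than $T$ and $i\notin B_v$, then $vi\in\mathcal D$. The gradient of $\Phi(z_t+\delta_ty_{t,vi})$ is then a multiple of $w_{vi}\in V$. This handles the term $t=1$.

Consider a term $t\ge2$ at a point $x\in\mathcal N(V)$, and drop the subscript $t-1$. If $\Psi(\hat z)=0$, the term and its gradient vanish. Otherwise $z>3/8$.

On $V$, we have $y_v=0$ for $v\notin\mathcal D$, and $\sum_{v\in\mathcal D}y_v=\delta z$. Since $x$ is within distance $\tau$ of $V$,
$$|y_v|<\theta\quad(v\notin\mathcal D),\qquad\sum_{v\in\mathcal D}y_v>\delta z-\delta/8>\delta/4.$$
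The sum has at most $Q^T$ terms. Thus $\max_vy_v>4\theta$ and $\sum_v(y_v-\theta)_+>\delta/8$.

It follows that $\lambda^*$ is a probability vector supported on $\mathcal D$. Hence $\nabla\hat z=\sum_v\lambda_v^*w_v\in V$.

Near $x$, we have $p_\bot=0$, and $p_v=0$ for $v\notin\mathcal D$. For $v\in\mathcal D$, the product of the factors of $\tilde p_v$ with $u\in\mathcal D$ is nonzero only if $y_v>3\theta$. In that case, all its other factors equal $1$. So, near $x$, each $p_v$ is a function of the differences $y_u-y_{u'}$ with $u,u'\in\mathcal D$. These differences have gradients $(w_u-w_{u'})/\delta\in V$.

The product rule now gives the first claim. The second holds because only words in $\mathcal D$ contribute to $h_i$. ∎

**Completing the proof.** Truncate the algorithm after $Q$ queries, and pad shorter runs with dummy queries. On every instance, this changes the output with probability at most $1/4$.

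*Step 1: fix the rotation.* There are finitely many blockings, $n^Q$ index sequences and at most $2^R$ seeds. By Lemma 9, Lemma 3 applies to each such triple, with $V_k=V(i_1,\dots,i_k)$. For large $d$, a union bound gives one $U$ for which its conclusion holds for all triples at once. Fix this $U$.

*Step 2: count the possible runs.* Fix a seed. At query $k$, record the bits $\mathbf 1[i_k\in B_v]$ for all words $v$ of length less than $T$ that occur in $(i_1,\dots,i_k)$. There are at most $TQ^T$ such bits.

Two blockings with the same records produce the same run. To see this, suppose that the runs agree before query $k$. Then they make the same $k$-th query, and the records determine the same set $\mathcal D(i_1,\dots,i_k)$. By Step 1, the query point $X$ satisfies $U^\top\rho(X)\in\mathcal N(V(i_1,\dots,i_k))$. By Lemma 9, the two answers agree.

Hence, over all seeds and all blockings, the algorithm produces at most $2^{R+TQ^{T+1}}$ index sequences. Let $\mathcal W$ be the set of words of length $T$ that occur in at least one of them. Then
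$$|\mathcal W|\le2^{R+TQ^{T+1}}Q^T.$$

*Step 3: choose the blocking.* We use a halving argument of the kind found in Stoeckl (2023) and Cohen et al. (2026). Let $N(v)$ be the number of words in $\mathcal W$ with prefix $v$, and set
$$B_v=\{i:\ N(vi)>(P/n)N(v)\}.$$
Then $|B_v|\le n/P$, so this is a blocking. Every open word $v$ of length $T$ has $N(v)\le(P/n)^T|\mathcal W|$.

Suppose that $|\mathcal W|<(n/P)^T$. Then no word of $\mathcal W$ is open. Step 2 ranged over all blockings, including this one. So, for every seed, the resulting index sequence $s$ has no word of length $T$ in $\mathcal D(s)$.

By Step 1, the point $U^\top\rho(\hat X)$ has $|z_T|<\tau<1$, and by Lemma 8 it is unfinished. For the original algorithm, this happens with probability at least $3/4$, which is a contradiction.

Therefore $|\mathcal W|\ge(n/P)^T$, and so
$$R\ge T\log n-\big(T\log(PQ)+TQ^{T+1}\big).$$
The subtracted term does not depend on $n$, and $T\ge cK$. ∎
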